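\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gv}{\operatorname{gv}}
\newcommand{\wh}{\widehat}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{\textbf{Hybrid forecasting of temporal aggregates with estimated high dimensional autoregressions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A temporal aggregate can be forecast by fitting a model to high frequency data, aggregating the fitted model, and predicting from the aggregated data alone. Grigoryeva and Ortega introduced this hybrid scheme, found moderate gains in univariate examples, and expected large ones for multivariate series. We prove that the gains can be arbitrarily large. Let an autoregression of order $p$ and dimension $d$ be fitted to $T$ observations of a short memory Gaussian process, with $p,d\to\infty$ and $dp/T\to\gamma<1$. Estimation multiplies the errors of the all-disaggregated and the all-aggregated schemes by $(1-\gamma)^{-1}$. For the hybrid scheme we find an explicit factor that bounds the generalized error variance for every such process and gives the exact mean square error for a subclass. Up to logarithms it grows like $(1-\gamma)^{-\eta}$. For aggregates of $K$ periods, $\eta=1/K$ for stocks, $\eta=1-1/K$ for flows, and all other linear aggregates lie in between. Hence the hybrid scheme beats both classical ones when $\gamma$ is close to one, for every process and every aggregate, even if aggregation destroys predictive information.
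\end{abstract}

\section{Introduction}

There are two classical ways to forecast a linear aggregate of the next $K$ values of a time series. One fits a model to the high frequency data and aggregates its multistep forecasts. The other aggregates the data first and fits a model to them. When the parameters are known the first method is never worse, since it conditions on more information. L\"utkepohl~\cite{Lut} studied this comparison for estimated vector models, and it remains a reference point in the work on temporal hierarchies~\cite{AHKP,NF}.

Grigoryeva and Ortega~\cite{GO12,GO14,GO15} proposed a third method, the {\bfi hybrid scheme}. The model is estimated at the high frequency, and then both the model and the data are aggregated before forecasting. This can only increase the {\bfi characteristic error}, that is, the error with known parameters, but it may reduce the {\bfi estimation error}. In~\cite{GO12} a net gain is exhibited by evaluating first order formulas numerically, on univariate models mostly designed so that the two characteristic errors nearly coincide. The authors expect the scheme to matter much more for multivariate series, where estimation is often the dominant source of error.

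That expectation cannot be settled with a fixed number of parameters. The estimation error is then of order $1/T$, and any gap between the characteristic errors eventually decides against the hybrid scheme. The theory of long autoregressions has the same limitation: the factor $1+dp/T$ of Bhansali~\cite{Bha} and of Lewis and Reinsel~\cite{LR} is derived for $dp/T\to0$. We work instead with $dp/T\to\gamma\in(0,1)$, so that the two errors have the same order. Our results are the following.
\begin{itemize}
\item Both classical schemes have a total error equal to their characteristic error times $(1-\gamma)^{-1}$ (Theorem~\ref{th:classical}). This is the factor familiar from regression with independent observations.
\item For the hybrid scheme, it is replaced by a factor $\kappa(\gamma)$ obtained from a convex minimization in $K$ variables at each frequency (Theorem~\ref{th:hybrid}). This is the main result. For stock aggregates of purely seasonal processes, $\kappa(\gamma)=(1-\gamma)^{-1/K}$ exactly.
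\item As $\gamma\to1$, $\kappa(\gamma)$ blows up with an exponent in $[1/K,1-1/K]$ that depends only on the aggregation weights (Theorem~\ref{th:exponent}). The hybrid scheme therefore wins by an unbounded factor, with no condition relating the characteristic errors (Corollary~\ref{cor}).
\end{itemize}

The gain comes from aliasing. Aggregation adds up the fitted spectral density at $K$ frequencies, and the estimation errors at those frequencies partly cancel. When $dp/T$ is not small these errors are large, multiplicative and noncommuting, so the Delta Method does not apply. We show that the log determinant of the sum satisfies a closed Hamilton--Jacobi equation in which the order of the fit plays the role of time.

The proofs borrow several ideas. Replacing the lag operator by a random orthogonal matrix is a device of Bykhovskaya and Gorin~\cite{BG}, who used it for cointegration tests. The independence of the reflection coefficients of a Haar matrix is due to Killip and Nenciu~\cite{KN} and, for matrix coefficients, to Gamboa and Rouault~\cite{GR}. Broersen and Wensink~\cite{BW} used reflection coefficients in empirical finite sample formulas for scalar autoregressions. Hamilton--Jacobi equations for log determinants of random matrix products appear in the work of Driver, Hall and Kemp~\cite{DHK}. Spectra of high dimensional sample autocovariances and lag matrices are studied in~\cite{BB,Lou}. We know of no earlier result on the aggregated fitted model in this regime.

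\section{Forecasting temporal aggregates of vector linear processes}

This section fixes the notation, the hypotheses, and the three predictors. A prime denotes transposition and a star the adjoint. We write $\tau=d^{-1}\operatorname{tr}$, $\|M\|_q=\tau((MM^*)^{q/2})^{1/q}$, and $\|M\|$ for the operator norm. Integrals are taken with respect to the uniform probability on the unit circle, and $\|M\|_{L^q}^q=\int\|M(z)\|_q^q$. The abbreviation w.h.p.\ means with probability tending to one.

\subsection{Linear processes and their aggregates}

Let $X_n=\Psi(L)\varepsilon_n$, where $L$ is the lag operator and the $\varepsilon_n$ are independent $N(0,I_d)$. The dimension $d$, the real filter $\Psi$, and the order $p$ of the fit depend on the sample size $T$. We assume throughout:
\begin{description}
\item[(H1)] The $i$th Taylor coefficients of $\Psi(z)=\sum_{i\ge0}\Psi_iz^i$ and of $\Psi(z)^{-1}$ have operator norm at most $C_0r_0^i$, for fixed $C_0$ and $r_0<1$.
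\item[(H2)] As $T\to\infty$, we have $p\to\infty$, $d/(\log T)^3\to\infty$, and $dp/T\to\gamma\in(0,1)$.
\end{description}
Hypothesis (H1) covers uniformly causal and invertible VARMA models. We set
\[
t:=-\log(1-\gamma).
\]

Fix $K\ge2$ and an aggregation vector $\mathbf w\in\mathbb R^K$, scaled to have unit length. Put $W(z)=\sum_{i=0}^{K-1}w_{K-i}z^i$. The aggregated process is $Y_n=W(L)X_{nK}$. {\bfi Stocks} correspond to $W=1$ and {\bfi flows} to $W=K^{-1/2}(1+z+\dots+z^{K-1})$. For $|\zeta|=1$ let $z_1,\dots,z_K$ be the $K$th roots of $\zeta$ and let $a_j=|W(z_j)|^2/K$, so that $\sum_ja_j=1$. Aggregation acts on spectral densities by
\[
(\mathcal Af)(\zeta)=\sum_{j=1}^Ka_jf(z_j).
\]
Thus $Y$ has density $F=\sum_jF_j$, where $F_j(\zeta)=a_j\Psi(z_j)\Psi(z_j)^*$.

We recall some prediction theory~\cite{WM}. If $G^{-1}$ and $\log\det G$ are integrable, the density $G$ has a unique factorization $G^{-1}=\Pi_G^*\Sigma(G)^{-1}\Pi_G$ with $\Pi_G$ outer and $\Pi_G(0)=I$. Here $\Pi_G$ is the prediction error filter, $\Sigma(G)$ is the innovation covariance, and
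\begin{equation}\label{szego}
\tau\log\Sigma(G)=\int\tau\log G,\qquad \Sigma(G)^{-1}\le\int G^{-1}.
\end{equation}
If $G$ is continuous and positive definite, then, in the order of symmetric matrices,
\begin{equation}\label{variational}
\Sigma(G)=\min\Big\{\int PGP^*:\ P\in H^2,\ P(0)=I\Big\},\quad\text{attained at }P=\Pi_G.
\end{equation}
The characteristic error of forecasting $Y$ from its own past is $\Sigma_*:=\Sigma(F)$. From the disaggregated past it is $\Sigma_K:=\int DD^*\le\Sigma_*$, where $D$ consists of the terms of degree less than $K$ in $W\Psi$. Both matrices are bounded above and below, uniformly in $T$.

\subsection{The three predictors}

Let $\wh A(z)=I+\wh A_1z+\dots+\wh A_pz^p$ minimize $\sum_n|\wh A(L)X_n|^2$, and let $\wh\Sigma$ be $1/T$ times the sum of the outer products of the residuals. For the {\bfi least squares} (conditional maximum likelihood) estimator the sums run over $p<n\le T$. For the {\bfi Yule--Walker} estimator they run over all $n$, with $X_1,\dots,X_T$ padded by zeros. Our statements hold for both estimators unless one is specified.

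As in~\cite{GO12,LR,Lut}, the fitted model is used to forecast an independent realization, whose whole past we take to be available. The {\bfi total error} is the mean square error matrix given the estimation sample. We keep the names of~\cite{GO12}.
\begin{description}
\item[(i)] The {\bfi TMS predictor} aggregates the multistep forecasts of the fitted model. If $\wh D$ consists of the terms of degree less than $K$ in $W\wh A^{-1}$, its total error is $V_{\rm TMS}=\int\wh D\wh A\Psi\Psi^*\wh A^*\wh D^*$.
\item[(ii)] The {\bfi TA predictor} fits an autoregression of order $\lfloor p/K\rfloor$, which spans the same length of time, to the $\lfloor T/K\rfloor$ aggregated observations. Its total error is $V_{\rm TA}$.
\item[(iii)] The {\bfi H (hybrid) predictor} applies to $Y$ the one step predictor of the aggregated fitted model:
\[
\wh F=\mathcal A\big((\wh A^*\wh\Sigma^{-1}\wh A)^{-1}\big),\qquad \wh\Sigma_*=\Sigma(\wh F),\qquad V_{\rm H}=\int\Pi_{\wh F}\,F\,\Pi_{\wh F}^*.
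\]
This is defined whether or not $\wh A$ is stable, because $\wh F^{-1}$ is bounded and rational.
\end{description}
We compare error matrices through the trace and through the {\bfi generalized variance} $\gv(V)=(\det V)^{1/d}$. Rankings by the latter do not depend on the coordinates chosen for $X$~\cite{CH}.

\section{Forecasting with estimated high dimensional autoregressions}

We first describe the fitted model by a recursion with independent inputs. We then read off the errors of the two classical predictors.

\subsection{A model for the estimation error}

Let $\ell=\lceil\sqrt p\,\rceil$ and $m=p+\ell$, and let $N$ be the even number among $T+2p$ and $T+2p+1$. Let $\alpha_0,\dots,\alpha_{m-1}$ be independent, where $\alpha_k$ is the upper left $d\times d$ corner of a Haar orthogonal matrix of size $N-kd$. We replace $\alpha_k$ by zero if $\|\alpha_k\|>C_1p^{-1/2}$, with $C_1=C_1(\gamma)$ a large constant. Put $\rho_k=(I-\alpha_k\alpha_k')^{1/2}$ and $\tilde\rho_k=(I-\alpha_k'\alpha_k)^{1/2}$. Starting from $A_0=B_0=I$, run the normalized Levinson--Whittle recursion~\cite{Whi}
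\begin{equation}\label{recursion}
\begin{pmatrix}A_{k+1}\\B_{k+1}\end{pmatrix}=H_k\begin{pmatrix}A_k\\B_k\end{pmatrix},\qquad
H_k(z)=\begin{pmatrix}\rho_k^{-1}&-z^{k+1}\rho_k^{-1}\alpha_k\\-z^{-k-1}\tilde\rho_k^{-1}\alpha_k'&\tilde\rho_k^{-1}\end{pmatrix}.
\end{equation}
Then $A_k$ and $z^kB_k$ are polynomials of degree at most $k$. We set
\[
\Omega_k=(A_k^*A_k)^{-1},\qquad F^\circ=\mathcal A(\Psi\Omega_p\Psi^*).
\]
The estimators are equivariant under $X\mapsto\Psi_0^{-1}X$, so we may assume $\Psi_0=I$ in all the proofs.

\begin{proposition}\label{pr:coupling}
Let $\Psi_0=I$. The $\alpha_k$ can be constructed jointly with the sample so that
\[
\|\wh A\Psi-e^{-t/2}A_p\|_{L^2}\to0\quad\text{and}\quad\|\wh\Sigma-e^{-t}I\|_2\to0\quad\text{in probability}.
\]
Moreover, w.h.p., $cI\le\wh\Sigma\le CI$ and $\int\wh A\wh A^*\le CI$ for some positive constants $c$ and $C$.
\end{proposition}

\subsection{The total error of the classical schemes}

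\begin{theorem}\label{th:classical}
In probability,
\[
\Big\|V_{\rm TMS}-\frac{\Sigma_K}{1-\gamma}\Big\|_2\to0\quad\text{and}\quad\Big\|V_{\rm TA}-\frac{\Sigma_*}{1-\gamma}\Big\|_2\to0.
\]
\end{theorem}

The classical ranking of these two predictors thus survives in high dimension, and the TMS predictor is the one to beat.

\section{The total error of the hybrid scheme}

\subsection{The error formula}

\begin{definition}\label{def}
For $|\zeta|=1$ let
\begin{equation}\label{Lambda}
\Lambda(\zeta)=\min_{u\in\mathbb R^K}\Big\{\tau\log\sum_{j=1}^Ke^{-2tu_j}F_j(\zeta)+t|u|^2\Big\}.
\end{equation}
With $u=u(\zeta)$ the minimizer, put $g=\sum_je^{-2tu_j}F_j$ and $x(\zeta)=\tau(g^{-1}F)$. The {\bfi hybrid inflation factor} is
\begin{equation}\label{kappa}
\kappa(\gamma)=\Big(\int x\Big)\exp\int(\Lambda-\tau\log F).
\end{equation}
\end{definition}

By the Cauchy--Binet formula, $\det\sum_je^{y_j}F_j$ is a polynomial in the $e^{y_j}$ with nonnegative coefficients, so its logarithm is convex in $y$. The minimizer in~\eqref{Lambda} is therefore unique. It is a probability vector, characterized by
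\begin{equation}\label{foc}
u_je^{2tu_j}=\tau(g^{-1}F_j),\qquad j=1,\dots,K.
\end{equation}
In particular $1\le x\le e^{2t}$. These quantities are deterministic and depend on $T$ only through $\Psi$.

\begin{proposition}\label{pr:HJ}
We have $\E\int|\tau\log F^\circ-\Lambda|\to0$ and $\E\int|\tau((F^\circ)^{-1}F)-x|\to0$.
\end{proposition}

We call $X$ {\bfi separable} if $\Psi(z)=\psi(z)\Theta(z^K)$, with $\psi$ scalar and $\Theta$ matrix valued, both holomorphic near the closed unit disc. This class contains all the purely seasonal processes of period $K$.

\begin{theorem}[Total error of the hybrid predictor]\label{th:hybrid}
Assume {\rm(H1)} and {\rm(H2)}.
\begin{description}
\item[(i)] $\tau\log\wh\Sigma_*=\int\Lambda+o_P(1)$ and $\tau(\wh\Sigma_*^{-1}V_{\rm H})=\int x+o_P(1)$.
\item[(ii)] For every process and every aggregation vector,
\[
\gv(V_{\rm H})\le\kappa(\gamma)\,\gv(\Sigma_*)+o_P(1).
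\]
For the Yule--Walker estimator we also have $\tau(V_{\rm H})\le C\int x$ w.h.p., with $C=C(K,C_0,r_0)$.
\item[(iii)] If $X$ is separable and the Yule--Walker estimator is used, the factor is exact:
\[
\tau(\Sigma_*^{-1}V_{\rm H})=\kappa(\gamma)+o_P(1).
\]
\end{description}
\end{theorem}

Up to constants, the sum of the two quantities in (i) is the expected logarithmic loss per coordinate of the hybrid Gaussian predictive density. That loss is thus determined exactly for every process.

\subsection{The growth of the inflation factor}

For $|\zeta|=1$ let $k_j\ge0$ be the order of vanishing of $W$ at the root $z_j$ of $\zeta$. Define
\begin{equation}\label{nu}
\nu=\min_{|\zeta|=1}\ \max\Big\{\sum_{j=1}^K\beta_j:\ \beta\in[0,1]^K,\ \sum_{j=1}^K(2k_j-1)\beta_j\le0\Big\},\qquad\eta=\frac2\nu-\frac1K.
\end{equation}

\begin{theorem}[Blow-up exponent]\label{th:exponent}
The following hold, with constants that depend only on $\mathbf w$, $C_0$ and $r_0$.
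\begin{description}
\item[(i)] $\kappa(\gamma)\ge(1-\gamma)^{-1/K}$ for all $\gamma$. As $\gamma\to0$,
\[
\kappa(\gamma)=1+\gamma\int\sum_j\tau(F^{-1}F_j)^2+O(\gamma^2).
\]
\item[(ii)] For $t\ge2$ we have $\int x=(1-\gamma)^{-2/\nu}\,t^{O(1)}$ and
\[
\kappa(\gamma)=(1-\gamma)^{-\eta}\,t^{O(1)}.
\]
\item[(iii)] For every $\mathbf w$ we have $1/K\le\eta\le1-1/K$. The lower bound is attained by stocks and whenever $W$ has no zero on the unit circle. The upper bound is attained by flows.
\end{description}
\end{theorem}

\section{Comparison of the three predictors. Examples}

Since $V_{\rm TMS}\ge\Sigma_K$ and $V_{\rm TA}\ge\Sigma_*$ are bounded below, the limits in Theorem~\ref{th:classical} pass to generalized variances. Theorems~\ref{th:hybrid} and~\ref{th:exponent} then give the following.

\begin{corollary}\label{cor}
There is $C=C(\mathbf w,C_0,r_0)$ such that, for $t\ge2$, w.h.p.,
\[
\frac{\gv(V_{\rm H})}{\min\{\gv(V_{\rm TMS}),\gv(V_{\rm TA})\}}\le t^C(1-\gamma)^{1-\eta}\le t^C(1-\gamma)^{1/K}.
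\]
Hence there is $\gamma_0<1$ such that, for $\gamma>\gamma_0$, the hybrid predictor has the smallest generalized error variance of the three for every process satisfying {\rm(H1)}. The ratio tends to zero as $\gamma\to1$.

For the Yule--Walker estimator the last two statements also hold for traces, provided that $X$ is separable or $\nu>2$. The latter case includes stock aggregates of any process when $K\ge3$.
\end{corollary}

\begin{example}\normalfont\textit{Stock aggregates of a seasonal process.}
Let $\Psi(z)=\Theta(z^K)$ and $W=1$. Then $\Sigma_K=\Sigma_*$, $F_j=F/K$ and $u_j=1/K$. Hence $x=e^{2t/K}$, $\Lambda=\tau\log F-t/K$, and
\[
\kappa(\gamma)=(1-\gamma)^{-1/K}.
\]
The hybrid scheme wins for every $\gamma\in(0,1)$. At $\gamma=1/2$, estimation doubles the error of both classical predictors. It raises that of the hybrid predictor by $26\%$ if $K=3$ and by $6\%$ if $K=12$. \quad$\blacksquare$
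\end{example}

\begin{example}\normalfont\textit{Stock aggregates of an arbitrary process.}
Let $W=1$ and $sI\le\Psi\Psi^*\le\chi sI$ on the circle. Then $F_j\ge F/(K\chi)$. Using~\eqref{foc} at an index with $u_j\le1/K$ gives $x\le\chi e^{2t/K}$, and the uniform $u$ in~\eqref{Lambda} gives $\Lambda\le\tau\log F-t/K$. So $\kappa(\gamma)\le\chi(1-\gamma)^{-1/K}$. Since $sI\le\Sigma_K\le\Sigma_*\le\chi sI$, the hybrid scheme wins in generalized variance as soon as $1-\gamma<\chi^{-2K/(K-1)}$. \quad$\blacksquare$
\end{example}

\begin{example}\normalfont\textit{Flow aggregates of a seasonal process.}
Again $\Sigma_K=\Sigma_*$, and now $F_j=a_jF$. By Parseval's identity, $\int\sum_ja_j^2=K^{-1}\int|W|^4=(2K^2+1)/(3K^2)$. For small $\gamma$ the hybrid scheme thus removes between a quarter and a third of the estimation error. Near $\gamma=1$ its exponent is $1-1/K$. Flows gain less than stocks because $K-1$ of the weights $a_j$ vanish at $\zeta=1$, so that little averaging takes place at low frequencies. \quad$\blacksquare$
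\end{example}

\section{Conclusions}

When the number of parameters per equation is comparable to the sample size, aggregating a fitted autoregression changes the rate at which its forecasting error grows. The exponent drops from $1$ to a value between $1/K$ and $1-1/K$ that is determined by the zeros of the aggregation polynomial. This confirms, for long vector autoregressions, the expectation expressed in~\cite{GO12}.

The comparison concerns unrestricted fits of the same span, long relative to the memory of a Gaussian process, and it makes no claim about regularized estimators. For nonseparable processes the logarithmic loss is exact, but for the mean square error we have proved only upper bounds. Its exact value in that case remains open.

\section{Appendices}

Throughout, $\Psi_0=I$. Except in Appendix~\ref{app:exponent}, the constants $c$ and $C$ may depend on $\gamma$.

\subsection{Two lemmas on the recursion}

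Before truncation, $\alpha_k$ is distributed as the top block of $G(G'G)^{-1/2}$, with $G$ a standard Gaussian $(N-kd)\times d$ matrix. By the usual bounds on Gaussian singular values, its norm is at most $3\sqrt d/(\sqrt{N-kd}-2\sqrt d)$ with probability at least $1-2e^{-d/2}$. So w.h.p.\ no $\alpha_k$ is truncated, and
\[
\delta_k:=\E\,\tau(\alpha_k\alpha_k')=\frac d{N-kd}+O(T^{-3}).
\]
Hence $\delta_k=O(1/p)$ and $\delta_{k+1}-\delta_k=O(p^{-2})$, and $t_k:=\sum_{i<k}\delta_i\to t$ uniformly for $|k-p|\le\ell$. The law of $\alpha_k$ is invariant under left and right multiplication by orthogonal matrices. Its entries are therefore centered and uncorrelated, with variance $\delta_k/d$, and for fixed $M$,
\begin{equation}\label{moments}
\E[\alpha_kM\alpha_k']=\delta_k\tau(M)I,\qquad\E[\alpha_kM\alpha_k]=(\delta_k/d)M'.
\end{equation}

\begin{lemma}\label{le:basic}
{\bf(i)} $A_k$ is invertible on the closed unit disc. On the circle, $b_k=B_kA_k^{-1}$ is unitary and $\|b_{k+1}-b_k\|\le Cp^{-1/2}$. With $\xi_k=z^{k+1}\alpha_kb_k$,
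\begin{equation}\label{poisson}
A_{k+1}=\rho_k^{-1}(I-\xi_k)A_k,\qquad\Omega_{k+1}=A_k^{-1}\Big(I+\sum_{i\ge1}(\xi_k^i+\xi_k^{*i})\Big)(A_k^{-1})^*.
\end{equation}
{\bf(ii)} Let $Z_k$ be one of $A_k$, $B_k$, $A_k^{-1}$, or $H_{p-1}\cdots H_{k+1}$. For each $q\ge2$, uniformly on the circle,
\[
\E\|Z_k\|_q^q\le C_q,\qquad\E\|Z_k-Z_l\|_q^q\le C_q(|k-l|/p)^{q/2}.
\]
The same bounds hold if one of the $\alpha_i$ is replaced by zero.

\noindent{\bf(iii)} $\|A_k(0)^{\pm1}\|\le C$ and $\E\|A_k(0)-e^{t_k/2}I\|_2^2=O(1/p)$. Neither $\E A_p(z)$ nor $\E[A_p(z)A_p(z)^*]$ depends on the point $z$ of the circle, and the latter equals $(e^{2t}+o(1))I$.
\end{lemma}

\noindent\textbf{Proof.} (i) Since $\rho_k^{-2}\alpha_k=\alpha_k\tilde\rho_k^{-2}$, the recursion preserves $A_k^*A_k-B_k^*B_k=0$ on the circle. Suppose $A_k$ is invertible on the closed disc. Then $z^kb_k$ is holomorphic there and unitary on the boundary, so $\|\xi_k\|<1$ on the disc, and $A_{k+1}$ is invertible too. The second identity in~\eqref{poisson} follows from the first and from $\rho_k^2=I-\xi_k\xi_k^*$. Finally, $b_{k+1}=\tilde\rho_k^{-1}(b_k-z^{-k-1}\alpha_k')(I-\xi_k)^{-1}\rho_k$.

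(ii) If $\E[V\mid U]=0$, the norm $(\E\|\cdot\|_q^q)^{1/q}$ satisfies $|U+V|^2\le|U|^2+(q-1)|V|^2$; see~\cite[Proposition 4.3]{HNTW}. Each $Z_k$ is a product, or a sum of blocks of a product, of at most $2p$ factors $I+\Xi$ with $\|\Xi\|\le Cp^{-1/2}$. The conditional mean of $\Xi$ given the factors already multiplied has norm at most $C/p$. So each factor multiplies the squared norm by at most $1+C_q/p$. For the increments, apply the same inequality to the martingale part of $Z_k-Z_l$ and the triangle inequality to its drift.

(iii) $A_k(0)=\rho_{k-1}^{-1}\cdots\rho_0^{-1}$ is a product of independent factors $I+O(1/p)$ with scalar means $1+\delta_i/2+O(p^{-2})$. This gives the first claim. Terms odd in $\alpha_k$ have mean zero, so~\eqref{poisson} shows that $\E A_p$ and $\E A_p^*A_p$ do not depend on $z$, and that $\E A_p^*A_p=\prod_{k<p}(1+2\delta_k+O(p^{-2}))I$. The matrix $\E A_pA_p^*$ has the same trace, and it is scalar by invariance under orthogonal conjugation. \quad$\blacksquare$

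\begin{lemma}\label{le:average}
Let $M$ be $\int z^nA_p$ or $\int z^nA_pA_p^*$, for a fixed $n\in\mathbb Z$, or let $M=\Sigma(F^\circ)$. Then $\E\|M-\E M\|_2^2\to0$.
\end{lemma}

\noindent\textbf{Proof.} Write $\tn U_q=(\E\|U\|_{L^q}^q)^{1/q}$. In this proof, $O(\cdot)$ applied to a matrix refers to all these norms, uniformly in $k$. A superscript $(k)$ indicates that $\alpha_k$ has been replaced by zero. Call a family $U_k(z)$, $0\le k<p$, \emph{slow} if $U_k$ does not depend on $\alpha_k$, $U_k=O(1)$, and $\max_k\tn{U_{k+1}-U_k}_q\to0$ for every $q$. Products and adjoints of slow families are slow.

We claim that $M-M^{(k)}$ equals $O(1/p)$ plus a bounded number of terms
\begin{equation}\label{term}
\int z^{\pm(k+1)}U_k\,\alpha_k\,V_k\quad\text{or}\quad\int z^{\pm(k+1)}U_k\,\alpha_k'\,V_k,\qquad U_k,V_k\text{ slow}.
\end{equation}
Grant this for the moment. The Efron--Stein inequality gives $\E\|M-\E M\|_2^2\le\sum_k\E\|M-M^{(k)}\|_2^2$. As the entries of $\alpha_k$ are uncorrelated, the expected squared norm of a term~\eqref{term} is
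\[
\delta_k\,d^{-2}\,\E\Big\|\int z^{\pm(k+1)}U_k\otimes V_k\Big\|_{\rm HS}^2,
\]
where HS denotes the unnormalized Hilbert--Schmidt norm. Fix an integer $R$ and split the indices into blocks of $R$ consecutive values. Within a block, $U_k\otimes V_k$ can be frozen at its first value at a cost $o(1/p)$. Bessel's inequality then bounds the sum over the block by $C/p$, with $C$ independent of $R$. The total is at most $C/R+o(1)$, and $R$ is arbitrary.

It remains to prove the claim. Write $A=A_p$, and let $(U_k,V_k)$ be the first block row of $H_{p-1}\cdots H_{k+1}$. By Lemma~\ref{le:basic},
\[
A-A^{(k)}=-z^{k+1}U_k\alpha_kB_k-z^{-k-1}V_k\alpha_k'A_k+O(1/p),
\]
and $U_k$, $V_k$, $A_k$, $B_k$, $A^{(k)}$ and $(A^{(k)})^{-1}$ are slow. This proves the claim for the first two choices of $M$. It also gives an expansion of the same form for $\Omega_p-\Omega_p^{(k)}$.

For the third choice put $G=F^\circ$ and $\Pi=\Pi_G$. By operator convexity of the inverse,
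\begin{equation}\label{convex}
(\mathcal Af)^{-1}\le\mathcal A(f^{-1}),
\end{equation}
so $G^{\pm1}=O(1)$. Also $\Pi=O(1)$, because $\Sigma(G)\le\int G$ and $\Sigma(G)^{-1/2}\Pi$ has the singular values of $G^{-1/2}$. The same bounds hold with a superscript $(k)$. By~\eqref{variational},
\begin{equation}\label{difference}
\Sigma(G)-\Sigma(G^{(k)})=\int\Pi^{(k)}(G-G^{(k)})\Pi^{(k)*}-R_k,\qquad R_k=\int(\Pi^{(k)}-\Pi)G(\Pi^{(k)}-\Pi)^*.
\end{equation}
Row by row, $\Pi^{(k)}-\Pi$ is the orthogonal projection of $\Pi^{(k)}$ onto $\zeta H^2$ in $L^2(G)$. It is also the projection of $\Pi^{(k)}(G-G^{(k)})G^{-1}$, since $\int\Pi^{(k)}G^{(k)}v^*=0$ for $v\in\zeta H^2$. Therefore
\[
0\le R_k\le\int\Pi^{(k)}(G-G^{(k)})G^{-1}(G-G^{(k)})\Pi^{(k)*}=O(1/p).
\]
By H\"older's inequality, $\tn{\Pi^{(k)}-\Pi}_1\le Cp^{-1/2}$, and interpolation shows that $\Pi^{(k)}$ is slow. The first integral in~\eqref{difference} equals
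\[
\int|W(z)|^2\,\Pi^{(k)}(z^K)\,\Psi(\Omega_p-\Omega_p^{(k)})\Psi^*\,\Pi^{(k)}(z^K)^*,
\]
which has the required form. \quad$\blacksquare$

\subsection{Proof of Proposition~\ref{pr:coupling}}\label{app:coupling}

We identify a matrix polynomial $P$ with its block row of coefficients, so that $\|P\|_2=\|P\|_{L^2}$. The \emph{design} of a sequence $(x_n)$ has the vector $x_{n-k}/\sqrt N$ in block row $k\ge0$ and column $n\in\{1,\dots,N\}$. In a \emph{masked} design some of these vectors are replaced by zero.

Let $\bX$ be the masked design of $X$ with $0\le k\le p$ that keeps the entries with $p<n\le T$ (least squares) or with $1\le n-k\le T$ (Yule--Walker). A subscript $-$ deletes the block row $k=0$. Then
\begin{equation}\label{normal}
\wh A\,\bX\bX_-'=0,\qquad\wh\Sigma=(N/T)\,\wh A\,\bX\bX'\wh A',\qquad N/T\to1.
\end{equation}
A superscript $[\ell]$ denotes truncation of a power series at degree $\ell$. Let $\mathcal T$ be the matrix with $P\mathcal T=P\Psi^{[\ell]}$ for $\deg P\le p$. By (H1), $cI\le\mathcal T\mathcal T'\le CI$.

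\medskip\noindent\textbf{Step 1: conditioning of the design.} We use~\cite[Theorem 2.1, Corollary 2.2, Lemma 2.5]{BBH}. Let $Z=M_0+\sum_ig_iM_i$ have size $O(T)$, with independent standard Gaussian $g_i$. Let $Z_{\rm free}=M_0\otimes1+\sum_iM_i\otimes s_i$, with free semicircular $s_i$. Put $v^2=\|\operatorname{Cov}(Z)\|$ and $\sigma^2=\max(\|\sum M_iM_i'\|,\|\sum M_i'M_i\|)$, and let
\[
\epsilon=C\big((v\sigma)^{1/2}(\log T)^{3/4}+v(\log T)^{1/2}\big).
\]
If $Z$ is symmetric, its spectrum lies within $\epsilon$ of that of $Z_{\rm free}$ with probability at least $1-T^{-2}$. If $M_0=0$, then $\|Z\|\le2\sigma+\epsilon$ with the same probability and in expectation, whether or not $Z$ is symmetric.

Let $Z$ be a masked design of white noise with $k\le m$. Then $v^2\le(m+1)/N=O(1/d)$, $\E ZZ'\le I$, and $\E Z'Z\le(\gamma+o(1))I$. By (H2), $\epsilon\to0$, so $\|Z\|\le3$ with probability at least $1-T^{-2}$ and in expectation. Now $\bX=\sum_i(I\otimes\Psi_i)Z_i$ for such designs $Z_i$. Hence truncating $\Psi$ at degree $\ell$ changes $\bX$ by $o_P(1)$ in operator norm, and
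\begin{equation}\label{upper}
\|\bX\|\le3\sum_i\|\Psi_i\|+o_P(1).
\end{equation}

Next let $Z$ be the design of $\varepsilon$ with $0\le k\le m$, restricted to the columns $p<n\le T$. Then $\E ZZ'=(1-o(1))I$. Write $s_i=l_i+l_i^*$ with $l_i^*l_j=\delta_{ij}$. Then $Z_{\rm free}^*=Q_1+Q_2$, where $Q_1^*Q_1=\E ZZ'\otimes1$ and $Q_2Q_2^*=\E Z'Z\otimes1$. Thus $Z_{\rm free}Z_{\rm free}^*\ge(1-\sqrt\gamma-o(1))^2$. By Schur complementation, the free counterpart of $\left(\begin{smallmatrix}0&Z\\Z'&I\end{smallmatrix}\right)$ has a bounded inverse. So, w.h.p., does this matrix, and hence $ZZ'\ge cI$. The columns $p<n\le T$ of $\bX$ form the matrix $\mathcal TZ+o_P(1)$. Therefore
\begin{equation}\label{gram}
cI\le\bX\bX'\le CI\quad\text{w.h.p.}
\end{equation}
Since $\wh A\bX$ is a regression residual, $\|\wh A\bX\|\le\|\bX\|$. Together with~\eqref{normal}, \eqref{gram} and $\wh A\wh A'\ge I$, this proves the last sentence of the proposition.

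\medskip\noindent\textbf{Step 2: from the lag operator to a Haar matrix.} Define $e_n=\varepsilon_n$ for $1-\ell\le n\le N-\ell$, and extend by $e_{n+N}=-e_n$. Let $\mathcal E=N^{-1/2}(e_1,\dots,e_N)$, and let $S$ be the signed cyclic shift with $\mathcal ES=N^{-1/2}(e_0,\dots,e_{N-1})$. For a matrix $U$, let $Z^U$ be the stack of $\mathcal EU^k$, $0\le k\le m$. Thus $Z^S$ is the design of $e$, and $\|Z^S\|\le3$ w.h.p., as in Step 1.

The matrix $S$ rotates $N/2$ orthogonal planes by the angles $\theta_j^0=\pi(2j-1)/N$. Let $O$ rotate the same planes by the ordered eigenangles $\theta_j\in(0,\pi)$ of an independent Haar element of $SO(N)$. Then $O$ commutes with $S$. By~\cite[Lemma 10 and Section 5]{MM}, w.h.p.,
\[
\max_j|\theta_j-\theta_j^0|\le\omega:=C\log N/N.
\]
Given such an $O$, the matrix $\Delta=Z^O-Z^S$ is Gaussian, and $\|\E\Delta'\Delta\|\le(m+1)(d/N)(m\omega)^2$. Moreover, $\|\E\Delta\Delta'\|$ is the supremum of $(2/N)\sum_j|a(\theta_j)-a(\theta_j^0)|^2$ over $a(\theta)=\sum_{k=0}^mc_ke^{ik\theta}$ with real coefficients and $\sum c_k^2=1$. By the Cauchy--Schwarz and Parseval relations, this is at most
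\[
\frac{2\omega}N\sum_j\int_{|\theta-\theta_j^0|\le\omega}\Big|\frac{da}{d\theta}\Big|^2d\theta\le C(m\omega)^2,
\]
because the intervals overlap at most $CN\omega$ times. The noncommutative Khintchine inequality $\E\|\Delta\|\le C\sigma\sqrt{\log T}$ (see~\cite[(1.2)]{BBH}) gives $\E\|\Delta\|\le C(\log T)^{3/2}/d\to0$.

Let $\bar{\mathcal E}=(\mathcal E\mathcal E')^{-1/2}\mathcal E$, and let $Z^\circ$ be the stack of $\bar{\mathcal E}O^k$, $0\le k\le m$. As $d/N\to0$, we have $\|\mathcal E\mathcal E'-I\|=o_P(1)$, and so
\begin{equation}\label{close}
\|Z^\circ-Z^S\|=o_P(1).
\end{equation}

\medskip\noindent\textbf{Step 3: the reflection coefficients.} The orthonormal frame $\bar{\mathcal E}$ is uniform and independent of $O$. So the Gram matrices $\bar{\mathcal E}O^k\bar{\mathcal E}'$ have the joint law of $\mathcal E_0U^k\mathcal E_0'$, where $\mathcal E_0$ is a fixed frame and $U$ is Haar in $SO(N)$. Let $\mathcal K_k$ be the row span of $\mathcal E_0,\dots,\mathcal E_0U^{k-1}$. Starting from $\mathsf f_0=\mathsf b_0=\mathcal E_0$, define
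\[
\alpha_k=\mathsf f_k(\mathsf b_kU)',\qquad\mathsf f_{k+1}=\rho_k^{-1}(\mathsf f_k-\alpha_k\mathsf b_kU),\qquad\mathsf b_{k+1}=\tilde\rho_k^{-1}(\mathsf b_kU-\alpha_k'\mathsf f_k).
\]
By induction, $\mathsf f_k$ is an orthonormal basis of $\mathcal K_{k+1}\ominus\mathcal K_kU$, and $\mathsf b_k$ is one of $\mathcal K_{k+1}\ominus\mathcal K_k$. Condition on $\mathcal E_0U,\dots,\mathcal E_0U^k$. This fixes $\mathsf f_k$, $\mathsf b_k$, the earlier $\alpha_i$, and the restriction of $U$ to $\mathcal K_k$. By Haar invariance, $\mathsf b_kU$ is then a uniform frame in $(\mathcal K_kU)^\perp$, a space of dimension $N-kd>d$ that contains $\mathsf f_k$. After truncation, the $\alpha_k$ therefore have the required joint law.

The recursion above is~\eqref{recursion}, with $\mathsf f_k$ and $\mathsf b_k$ obtained by substituting $\mathcal E_0U^i$ for $z^i$ in $A_k$ and $z^kB_k$. The $\alpha_k$ are functions of the Gram matrices, so we can define them from $(\bar{\mathcal E},O)$. Then, w.h.p.,
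\begin{equation}\label{orth}
A_mZ^\circ\text{ has orthonormal rows, orthogonal to those of }\bar{\mathcal E}O,\dots,\bar{\mathcal E}O^m.
\end{equation}
Put $Q=A_m(0)^{-1}A_m$ and $P=A_{p-\ell}(0)^{-1}A_{p-\ell}\,(\Psi^{-1})^{[\ell]}$. Then $P(0)=I$ and $\deg P\le p$. By Lemma~\ref{le:basic} and (H1),
\begin{equation}\label{test}
\|P\|_2=O_P(1),\qquad\|P\mathcal T-Q\|_2=o_P(1),\qquad\|P\Psi-e^{-t/2}A_p\|_{L^2}=o_P(1).
\end{equation}

\medskip\noindent\textbf{Step 4: the ends of the sample.} Let $\widetilde\bX=\mathcal TZ^S$, which is the design of $\Psi^{[\ell]}(L)e$. Let $\mathbf B$ consist of those of its entries that the mask of $\bX$ removes. By Step 1, $\bX=\widetilde\bX-\mathbf B+o_P(1)$ in operator norm, and so $\|\mathbf B\|=O_P(1)$. We have $\mathbf B=\mathbf B\mathbf J$, where $\mathbf J$ projects onto the at most $4p$ columns with $n\le p$ or $n>T$. We claim that
\begin{equation}\label{ends}
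\|P\mathbf B\|_2+\|P\widetilde\bX\mathbf J\|_2=o_P(1).
\end{equation}
Let $\mathbf M$ be $\mathbf B$ or $\widetilde\bX\mathbf J$. Let $n_{kl}\le4p$ be the number of columns in which $\mathbf M$ keeps both block rows $k$ and $l$ of $\widetilde\bX$. The matrix $(n_{kl})$ is positive semidefinite. The map $\mathcal E\mapsto\mathcal ES$ preserves the law of $(\mathcal E,O)$. It leaves $\widetilde\bX\widetilde\bX'$ unchanged, and also $P$, because $OS=SO$. The average of $\mathbf M\mathbf M'$ over an orbit of this map has blocks $(n_{kl}/N)(\widetilde\bX\widetilde\bX')_{kl}$. By Schur's inequality for entrywise products, its norm is at most $(4p/N)\|\widetilde\bX\|^2$. Hence the conditional mean of $\|P\mathbf M\|_2^2$ given the orbit is at most $(4p/N)\|\widetilde\bX\|^2\|P\|_2^2=o_P(1)$. This proves~\eqref{ends}.

\medskip\noindent\textbf{Step 5: conclusion.} In this step errors are measured in $\|\cdot\|_2$. By~\eqref{close}, \eqref{test} and~\eqref{ends}, we have $P\bX=QZ^\circ+o_P(1)$ and
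\[
P\bX\bX_-'=P\widetilde\bX\widetilde\bX_-'-P\widetilde\bX\mathbf J\mathbf B_-'+o_P(1)=QZ^\circ(\mathcal T_-Z^\circ)'+o_P(1)=o_P(1).
\]
The last equality follows from~\eqref{orth}, since $\mathcal T_-$ involves only the lags $1,\dots,m$. By~\eqref{normal}, the nonconstant coefficients of $\wh A-P$ form the row $-P\bX\bX_-'(\bX_-\bX_-')^{-1}$. So~\eqref{gram} gives $\|\wh A-P\|_2=o_P(1)$, and~\eqref{test} gives the first limit of the proposition.

It also follows that $\wh A\bX=QZ^\circ+o_P(1)$, and both matrices are bounded in operator norm. By~\eqref{normal}, \eqref{orth} and Lemma~\ref{le:basic}(iii),
\[
\wh\Sigma=(A_m(0)'A_m(0))^{-1}+o_P(1)=e^{-t}I+o_P(1).\quad\blacksquare
\]

\subsection{Proof of Theorem~\ref{th:classical}}

Let $\Gamma_n=\int z^n\wh A\Psi\Psi^*\wh A^*$. By Proposition~\ref{pr:coupling}, these matrices and the coefficients of $\wh A\Psi$ are bounded in operator norm w.h.p. Fix $n$. The same proposition, Lemma~\ref{le:average} and Lemma~\ref{le:basic}(iii) show that $\Gamma_n-e^t\mathbf 1_{\{n=0\}}I\to0$ in probability in $\|\cdot\|_1$, and hence in $\|\cdot\|_2$. They also show that the coefficients of $\wh A\Psi$ of degrees $1,\dots,K-1$ tend to zero in $\|\cdot\|_2$. Since $\wh A^{-1}=\Psi(\wh A\Psi)^{-1}$ as power series, the coefficients of $\wh D$ are bounded and $\|\wh D_i-D_i\|_2\to0$. Thus
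\[
V_{\rm TMS}=\sum_{i,j<K}\wh D_i\Gamma_{i-j}\wh D_j'=e^t\Sigma_K+o_P(1).
\]

This argument is also valid for $K=1$. The TA statement is that case applied to $Y$, whose sample size and order satisfy (H2) with the same $\gamma$. We only need to check (H1) for the Wold filter $\Phi=\Pi_F^{-1}\Sigma_*^{1/2}$ of $Y$. Since $\Phi$ is outer and $cI\le F\le CI$, both $\Phi$ and $\Phi^{-1}$ are uniformly bounded in the unit disc. The density $F$ extends holomorphically and boundedly to an annulus of fixed width. So $\Phi(\zeta)=F(\zeta)(\Phi(1/\zeta)')^{-1}$ continues $\Phi$ boundedly to a fixed larger disc. By Cauchy's estimates, $\Phi^{-1}$ is bounded on a fixed intermediate disc, and the coefficients of both functions decay geometrically. \quad$\blacksquare$

\subsection{Proof of Proposition~\ref{pr:HJ}}

Fix $\zeta$ and $r\ge0$. For $y\in\mathbb R^K$ and $k\le p$ define
\[
M_k(y)=rF(\zeta)+\sum_je^{y_j}a_j\Psi(z_j)\Omega_k(z_j)\Psi(z_j)^*,\qquad h_k(y)=\tau\log M_k(y).
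\]
Let $J_j=(e^{y_j}a_j)^{1/2}M_k^{-1/2}\Psi(z_j)A_k(z_j)^{-1}$, so that $\sum_jJ_jJ_j^*\le I$. Then
\[
\partial_jh_k=\tau(J_jJ_j^*),\qquad\partial_i\partial_jh_k=\mathbf 1_{\{i=j\}}\tau(J_jJ_j^*)-\tau(J_iJ_i^*J_jJ_j^*).
\]
All these derivatives are bounded by one.

\medskip\noindent\textbf{Step 1: one more lag.} Let $Q_n=\sum_jJ_j\xi_k(z_j)^nJ_j^*$ for $n=1,2$. By~\eqref{poisson}, in operator norm,
\begin{equation}\label{step}
M_k^{-1/2}M_{k+1}M_k^{-1/2}=I+Q_1+Q_1^*+Q_2+Q_2^*+O(p^{-3/2}).
\end{equation}
Expanding the logarithm gives
\[
h_{k+1}-h_k=2\operatorname{Re}\tau(Q_1)+\operatorname{Re}\tau(2Q_2-Q_1^2)-\tau(Q_1Q_1^*)+O(p^{-3/2}).
\]
Condition on $\alpha_0,\dots,\alpha_{k-1}$ and use~\eqref{moments}. The first term has mean zero and variance $O(1/(pd^2))$. The second is $O(1/p)$ and has mean $O(1/(pd))$. The quantity $\tau(Q_1Q_1^*)$ is $O(1/p)$ and has mean
\[
\delta_k\sum_{i,j}(z_i\bar z_j)^{k+1}c_{ij}(k),\qquad c_{ij}(k)=\tau\big(b_k(z_i)J_i^*J_jb_k(z_j)^*\big)\,\tau(J_j^*J_i).
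\]
Since $b_k$ is unitary, the diagonal terms add up to $\delta_k|\nabla h_k|^2$.

For $i\ne j$ the number $z_i\bar z_j$ is a $K$th root of unity different from $1$, so the partial sums of its powers are bounded. Moreover $|c_{ij}|\le1$. By~\eqref{poisson} and~\eqref{step}, $J_i^*J_j$ changes by $O(p^{-1/2})$ in operator norm when $k$ increases by one, and so does $b_k$. Hence $c_{ij}(k+1)-c_{ij}(k)=O(p^{-1/2})$. Summation by parts shows that the off-diagonal terms contribute $O(p^{-1/2})$ to any partial sum over $k$.

The martingale part of $h_k$ has total variance $O(d^{-2}+p^{-1})$. By Doob's inequality, for every $y$,
\begin{equation}\label{discreteHJ}
\max_{k\le p}\Big|h_k(y)-h_0(y)+\sum_{i<k}\delta_i|\nabla h_i(y)|^2\Big|\to0\quad\text{in probability}.
\end{equation}
The left side is Lipschitz in $y$ with a deterministic constant, so the convergence is locally uniform.

\medskip\noindent\textbf{Step 2: solving the equation.} We show that
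\begin{equation}\label{hopf}
h_p(0)-\min_y\{h_0(y)+|y|^2/(4t)\}\to0\quad\text{in probability}.
\end{equation}
Pass to a subsequence along which~\eqref{discreteHJ} holds locally uniformly almost surely, and fix such an outcome. Regard $h_k$ as the value of a function at time $t_k$. By the Arzel\`a--Ascoli theorem and the bounds on the derivatives, any further subsequence has a subsequence along which these functions and their gradients converge locally uniformly. The limit $h(s,y)$, $0\le s\le t$, has a bounded continuous gradient that is Lipschitz in $y$, and it satisfies
\[
h(s,y)=h(0,y)-\int_0^s|\nabla h(s',y)|^2ds'.
\]
So $h$ is a $C^1$ solution of $\partial_sh=-|\nabla h|^2$. Along any $C^1$ path with $y(t)=0$,
\[
\frac d{ds}h(s,y(s))=\nabla h\cdot\dot y-|\nabla h|^2\le\frac{|\dot y|^2}4.
\]
Equality holds for the solution of $\dot y=2\nabla h$, which exists by Picard's theorem. Straight lines minimize $\int|\dot y|^2$, and we obtain the Hopf--Lax formula $h(t,0)=\min_y\{h(0,y)+|y|^2/(4t)\}$. All the minimizers involved lie in $[-2t,0]^K$, so~\eqref{hopf} follows.

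With $y=-2tu$, \eqref{hopf} states that $\tau\log(F^\circ+rF)-\Lambda_r\to0$, where
\[
\Lambda_r=\min_{u\in[0,1]^K}\Big\{\tau\log\Big(rF+\sum_je^{-2tu_j}F_j\Big)+t|u|^2\Big\},\qquad\Lambda_0=\Lambda.
\]

\medskip\noindent\textbf{Step 3: differentiating in $r$.} The objective for $r=0$ is $2t$-strongly convex. On $[0,1]^K$ we have $\sum_je^{-2tu_j}F_j\ge e^{-2t}F$. So the term $rF$ changes the objective by a function with gradient $O(r)$, whose value at $u(\zeta)$ is $rx+O(r^2)$. Hence $\Lambda_r=\Lambda+rx+O(r^2)$, uniformly in $T$. On the other hand,
\[
0\le\tau((F^\circ)^{-1}F)-\frac{\tau\log(F^\circ+rF)-\tau\log F^\circ}r\le\frac r2\,\tau\big(((F^\circ)^{-1}F)^2\big).
\]
By Lemma~\ref{le:basic}(ii) and~\eqref{convex}, $\E\|F^\circ(\zeta)^{\pm1}\|_2^2\le C$. Letting $T\to\infty$ and then $r\to0$ gives $\tau((F^\circ)^{-1}F)-x\to0$ in probability.

We now have both limits for each $\zeta$. The differences have second moments bounded uniformly in $\zeta$ and $T$, so they converge in mean, and dominated convergence in $\zeta$ completes the proof. \quad$\blacksquare$

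\subsection{Proof of Theorem~\ref{th:hybrid}}

We may work on events of probability arbitrarily close to one, on which the finitely many $O_P(1)$ quantities used below are bounded and the $o_P(1)$ quantities tend to zero uniformly. The argument is then deterministic.

To a matrix function $U$ on the circle, associate the random variable $s_i(U(\zeta))$, its $i$th singular value at a uniformly chosen pair $(i,\zeta)$. Call a sequence of such functions \emph{negligible}, \emph{tight}, or \emph{uniformly integrable} if these variables tend to zero in probability, are tight, or are uniformly integrable. Recall that $s_{i+j-1}(UV)\le s_i(U)s_j(V)$ and $s_{i+j-1}(U+V)\le s_i(U)+s_j(V)$. It follows that a negligible sequence times a tight one is negligible, and that sums preserve negligibility and uniform integrability. A negligible and uniformly integrable sequence tends to zero in $L^1$.

\medskip\noindent\textbf{(i)} For positive definite $f_1$ and $f_2$, let $\mu_i$ be the eigenvalues of $f_1^{-1}f_2$ and set
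\[
\mathcal D(f_1,f_2)=\tau\log\frac{f_1+f_2}2-\frac{\tau\log f_1+\tau\log f_2}2=\frac1d\sum_i\log\cosh\Big(\frac{\log\mu_i}2\Big).
\]
Then $e^{-d\mathcal D}$ is the Hellinger affinity of the centered complex Gaussian laws with these covariances. Affinity is multiplicative over independent components, and it cannot decrease under the map $(v_j)\mapsto\sum_j\sqrt{a_j}\,v_j$. Hence, for any two densities,
\begin{equation}\label{processing}
\int\mathcal D(\mathcal Af_1,\mathcal Af_2)\le K\int\mathcal D(f_1,f_2).
\end{equation}

Let $\wh a=\wh\Sigma^{-1/2}\wh A$ and $a^\circ=A_p\Psi^{-1}$. Put $\wh f=(\wh a^*\wh a)^{-1}$ and $f^\circ=(a^{\circ*}a^\circ)^{-1}$, so that $\wh F=\mathcal A\wh f$ and $F^\circ=\mathcal Af^\circ$. By Proposition~\ref{pr:coupling}, $\|\wh a-a^\circ\|_{L^2}\to0$. By Lemma~\ref{le:basic}, $(a^\circ)^{\pm1}$ are bounded in $L^4$. So the function $Z=\wh a(a^\circ)^{-1}$, which is holomorphic near the closed disc, satisfies $\|Z-I\|_{L^1}\to0$.

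We have $|\log((1+s^2)/2)|\le|s-1|$ for $s\ge0$. Using this, Mirsky's inequality for singular values, and the subharmonicity of $\log|\det Z|$, we get
\[
\int\mathcal D(\wh f,f^\circ)=\int\tau\log\frac{I+Z^*Z}2-\frac1d\int\log|\det Z|\le\|Z-I\|_{L^1}-\frac1d\log|\det Z(0)|.
\]
The last term tends to zero by Proposition~\ref{pr:coupling} and Lemma~\ref{le:basic}(iii), since $Z(0)=\wh\Sigma^{-1/2}A_p(0)^{-1}$. By~\eqref{processing},
\begin{equation}\label{Dzero}
\int\mathcal D(\wh F,F^\circ)\to0.
\end{equation}
Since $\log\cosh s\ge c\min(s^2,|s|)$, the matrix $\log\big((F^\circ)^{1/2}\wh F^{-1}(F^\circ)^{1/2}\big)$ tends to zero in $L^1$. Taking traces gives $\int\tau\log\wh F-\int\tau\log F^\circ\to0$. It also follows that $\wh F^{-1}-(F^\circ)^{-1}$ is negligible.

Next, $\wh a^*\wh a-a^{\circ*}a^\circ\to0$ in $L^1$, and $a^{\circ*}a^\circ$ is bounded in $L^2$. By~\eqref{convex}, both $\wh F^{-1}$ and $(F^\circ)^{-1}$ are uniformly integrable, so their difference tends to zero in $L^1$. Finally,
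\[
\tau\log\wh\Sigma_*=\int\tau\log\wh F,\qquad\tau(\wh\Sigma_*^{-1}V_{\rm H})=\int\tau(\wh F^{-1}F),
\]
and Proposition~\ref{pr:HJ} yields (i).

\medskip\noindent\textbf{(ii)} The inequality of arithmetic and geometric means gives $\gv(V_{\rm H})\le\gv(\wh\Sigma_*)\,\tau(\wh\Sigma_*^{-1}V_{\rm H})$. The first bound now follows from (i) and~\eqref{szego}. The Yule--Walker fit is stable and reproduces the sample covariance~\cite{Whi}. By~\eqref{variational} and~\eqref{upper},
\begin{equation}\label{bounded}
\wh\Sigma_*\le\int|W|^2\wh f\le\frac KT\sum_{n=1}^TX_nX_n'\le CI,
\end{equation}
with $C$ independent of $\gamma$. Together with (i), this proves the second bound.

\medskip\noindent\textbf{(iii)} We may take $\psi(0)=1$ and $\Theta(0)=I$. The function $\Theta$ is invertible on the closed disc and $F^\circ=\Theta\,\mathcal A(|\psi|^2\Omega_p)\,\Theta^*$. So $\Sigma(F^\circ)=\Sigma(\mathcal A(|\psi|^2\Omega_p))$ by~\eqref{variational}. For the same reason $\Sigma_*=\sigma_*I$ is scalar, with $\sigma_*=\exp\int\tau\log F$.

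The law of $\Sigma(F^\circ)$ is invariant under orthogonal conjugation, so its mean is a scalar matrix $\sigma I$. By Lemma~\ref{le:average}, $\|\Sigma(F^\circ)-\sigma I\|_2\to0$. By~\eqref{szego} and~\eqref{variational}, the traces $\tau(\Sigma(F^\circ)^{\pm1})$ are bounded. Hence $\sigma$ is bounded above and below, and $\tau\log\Sigma(F^\circ)-\log\sigma\to0$. Proposition~\ref{pr:HJ} then gives $\sigma=\exp\int\Lambda+o(1)$.

By~\eqref{variational} the map $\Sigma(\cdot)$ is concave. With~\eqref{szego} and~\eqref{Dzero}, this implies
\[
\mathcal D\big(\wh\Sigma_*,\Sigma(F^\circ)\big)\le\int\mathcal D(\wh F,F^\circ)\to0.
\]
So $\wh\Sigma_*-\sigma I$ is negligible, and by~\eqref{bounded} it is bounded in operator norm. The function $G=\wh\Sigma_*^{-1/2}\Pi_{\wh F}F\Pi_{\wh F}^*\wh\Sigma_*^{-1/2}$ has the same eigenvalues as $F^{1/2}\wh F^{-1}F^{1/2}$, and is therefore uniformly integrable. Consequently
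\[
\tau(V_{\rm H})=\int\tau(\wh\Sigma_*G)=\sigma\int\tau(G)+o(1)=\Big(\int x\Big)\exp\int\Lambda+o(1).
\]
Dividing by $\sigma_*$ completes the proof. \quad$\blacksquare$

\subsection{Proof of Theorem~\ref{th:exponent}}\label{app:exponent}

\noindent\textbf{(i)} By Jensen's inequality, $\log\int x\ge\int\log x\ge\int(\tau\log F-\tau\log g)$. Since $\Lambda=\tau\log g+t|u|^2$, we get $\log\kappa\ge t\int|u|^2\ge t/K$.

Let $\lambda_j=\tau(F^{-1}F_j)$. As $t\to0$, \eqref{foc} gives $u=\lambda+O(t)$, and so $g=F-2t\sum_j\lambda_jF_j+O(t^2)$. Hence $x=1+2t|\lambda|^2+O(t^2)$ and $\Lambda=\tau\log F-t|\lambda|^2+O(t^2)$. The expansion follows, because $t=\gamma+O(\gamma^2)$.

\medskip\noindent\textbf{(ii)} By (H1), $ca_jF\le F_j\le Ca_jF$. The uniform $u$ gives $\Lambda-\tau\log F\le-t/K$. In the other direction, the minimizer satisfies $\sum_ju_j=1$, so
\[
\Lambda-\tau\log F\ge\log\sum_ja_je^{-2tu_j}+\frac tK-C\ge\frac1K\sum_j\log a_j-\frac tK-C.
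\]
As $\log|W|$ is integrable, $\int(\Lambda-\tau\log F)=-t/K+O(1)$. It remains to estimate $\int x$.

By~\eqref{foc}, $u_je^{2tu_j}$ is within constant factors of $a_jx$. Treating the cases $u_j\ge1/t$ and $u_j<1/t$ separately, we find $2tu_j=\log^+(a_jx)+O(\log t)$. Summing over $j$ gives
\begin{equation}\label{water}
\sum_j(\log x+\log a_j)_+=2t+O(\log t).
\end{equation}
Fix $\zeta_0$, with vanishing orders $k_j$, and let $\nu_0\ge\nu$ be the value of the maximum in~\eqref{nu} at $\zeta_0$. For $\zeta=\zeta_0e^{i\theta}$ and small $\theta$, we have $\log a_j=2k_j\log|\theta|+O(1)$.

\emph{Upper bound.} Let $\beta$ attain $\nu_0$, so that $\sum_j2k_j\beta_j\le\nu_0$. By~\eqref{water},
\[
\nu_0(\log x+\log|\theta|)\le\sum_j\beta_j(\log x+2k_j\log|\theta|)\le2t+O(\log t).
\]
Hence $x\le t^Ce^{2t/\nu}/|\theta|$ near $\zeta_0$. Use this bound for $|\theta|\ge e^{-2t}$, and $x\le e^{2t}$ for smaller $|\theta|$. Covering the circle by finitely many such neighborhoods gives $\int x\le t^Ce^{2t/\nu}$.

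\emph{Lower bound.} Choose $\zeta_0$ with $\nu_0=\nu$. By linear programming duality there is $\mu\ge0$ with $\nu=\sum_j(1+\mu-2\mu k_j)_+$. Let $\theta$ lie between $ce^{-2t\mu/\nu}$ and twice that number, with $c$ small, and put $y_0=2t(1+\mu)/\nu$. The function $y\mapsto\sum_j(y+\log a_j)_+$ takes the value $2t+O(1)$ at $y_0$, and its slope is at least one wherever it is positive. For large $t$, \eqref{water} therefore gives $\log x\ge y_0-O(\log t)$. Integrating over this range of $\theta$ yields $\int x\ge t^{-C}e^{2t/\nu}$. For bounded $t\ge2$ the same bound follows from $x\ge1$.

\medskip\noindent\textbf{(iii)} Clearly $\nu\le K$, with equality if $W$ has no zero on the circle. At every $\zeta$ we have $\sum_jk_j\le\deg W\le K-1$. So the smallest $k_j$ is zero and the second smallest is at most one. The vector $\beta$ equal to one at these two indices and zero elsewhere is feasible, and hence $\nu\ge2$. For flows, the orders at $\zeta=1$ are $(0,1,\dots,1)$. The constraint then reads $\beta_2+\dots+\beta_K\le\beta_1$, so $\nu=2$. \quad$\blacksquare$

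\begin{thebibliography}{AHKP17}\small
\bibitem[AHKP17]{AHKP} G.~Athanasopoulos, R.~J. Hyndman, N.~Kourentzes, and F.~Petropoulos. Forecasting with temporal hierarchies. \emph{European J. Oper. Res.}, 262, 2017.
\bibitem[BBH23]{BBH} A.~S. Bandeira, M.~T. Boedihardjo, and R.~van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.}, 234, 2023. arXiv:2108.06312.
\bibitem[Bha78]{Bha} R.~J. Bhansali. Linear prediction by autoregressive model fitting in the time domain. \emph{Ann. Statist.}, 6, 1978.
\bibitem[BB16]{BB} M.~Bhattacharjee and A.~Bose. Large sample behaviour of high dimensional autocovariance matrices. \emph{Ann. Statist.}, 44, 2016.
\bibitem[BW93]{BW} P.~M.~T. Broersen and H.~E. Wensink. On finite sample theory for autoregressive model order selection. \emph{IEEE Trans. Signal Process.}, 41, 1993.
\bibitem[BG22]{BG} A.~Bykhovskaya and V.~Gorin. Cointegration in large VARs. \emph{Ann. Statist.}, 50, 2022.
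\bibitem[CH93]{CH} M.~P. Clements and D.~F. Hendry. On the limitations of comparing mean square forecast errors. \emph{J. Forecasting}, 12, 1993.
\bibitem[DHK22]{DHK} B.~K. Driver, B.~C. Hall, and T.~Kemp. The Brown measure of the free multiplicative Brownian motion. \emph{Probab. Theory Related Fields}, 184, 2022.
\bibitem[GR14]{GR} F.~Gamboa and A.~Rouault. Operator-valued spectral measures and large deviations. \emph{J. Statist. Plann. Inference}, 154, 2014.
\bibitem[GO12]{GO12} L.~Grigoryeva and J.-P. Ortega. Finite sample forecasting with estimated temporally aggregated linear processes. arXiv:1209.4188, 2012.
\bibitem[GO14]{GO14} L.~Grigoryeva and J.-P. Ortega. Hybrid forecasting with estimated temporally aggregated linear processes. \emph{J. Forecasting}, 33:577--595, 2014.
\bibitem[GO15]{GO15} L.~Grigoryeva and J.-P. Ortega. Asymptotic forecasting error evaluation for estimated temporally aggregated linear processes. \emph{Int. J. Comput. Econ. Econom.}, 5(3), 2015.
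\bibitem[HNTW22]{HNTW} D.~Huang, J.~Niles-Weed, J.~A. Tropp, and R.~Ward. Matrix concentration for products. \emph{Found. Comput. Math.}, 22, 2022. arXiv:2003.05437.
\bibitem[KN04]{KN} R.~Killip and I.~Nenciu. Matrix models for circular ensembles. \emph{Int. Math. Res. Not.}, 2004(50).
\bibitem[LR85]{LR} R.~Lewis and G.~C. Reinsel. Prediction of multivariate time series by autoregressive model fitting. \emph{J. Multivariate Anal.}, 16, 1985.
\bibitem[Lou16]{Lou} P.~Loubaton. On the almost sure location of the singular values of certain Gaussian block-Hankel large random matrices. \emph{J. Theoret. Probab.}, 29, 2016.
\bibitem[L\"ut87]{Lut} H.~L\"utkepohl. \emph{Forecasting Aggregated Vector ARMA Processes}. Springer, 1987.
\bibitem[MM13]{MM} E.~S. Meckes and M.~W. Meckes. Spectral measures of powers of random matrices. \emph{Electron. Commun. Probab.}, 18, 2013. arXiv:1210.2681.
\bibitem[NF24]{NF} L.~Neubauer and P.~Filzmoser. Rediscovering bottom-up: effective forecasting in temporal hierarchies. arXiv:2407.02367, 2024.
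\bibitem[Whi63]{Whi} P.~Whittle. On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. \emph{Biometrika}, 50, 1963.
\bibitem[WM57]{WM} N.~Wiener and P.~Masani. The prediction theory of multivariate stochastic processes, I and II. \emph{Acta Math.}, 98, 1957, and 99, 1958.
\end{thebibliography}

\end{document}
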